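# A Simpler Proof of Improvement over the Baseline in Two-Phase Model Development

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that performs well offline may fail to beat the deployed baseline online. Komiyama et al. (2022) address this by selecting $K$ candidates offline and testing them with a bandit algorithm. Their main theorem states that, given a sufficient budget and one improving candidate, the algorithm fails to improve on the baseline with probability at most $K\pi^2\eta/6$, where $\eta$ is its confidence parameter. We give a simpler proof, which examines a single draw of the returned arm. It does not need the lower confidence bounds to be valid, the best arm to stay active, or the confidence radius to be monotone. Its only external tool is Hoeffding's inequality, and it yields the smaller failure probability $\pi^2\eta/6+(K-1)\eta^2$. We also shorten the proof of the accompanying offline guarantee.

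## 1 Introduction

Validation metrics are imperfect predictors of deployed performance, so it is useful to carry several models into an online test. Komiyama et al. (2022) find such models by Constraint Active Search (Malkomes et al., 2021) and choose among them with an upper confidence bound (UCB) algorithm that also eliminates arms. Their Theorem 1 shows that enough random candidates are likely to include an improvement over the baseline. Their Theorem 2, our main subject, shows that the online algorithm is then likely to return one.

The only earlier proof of that theorem known to us is the original. It controls both ends of every arm's confidence interval at every sample size. It then shows that the best arm is never eliminated, and that a clearly suboptimal arm is never drawn again once it has enough samples.

For UCB without elimination, less control is known to suffice. One can bound the best arm's index at all sample sizes and each other arm's index at just one. This device appears in the regret analyses of Audibert et al. (2009) and Lattimore & Szepesvári (2020, proof of Theorem 7.1). Bubeck et al. (2011) turn bounds on the number of draws into guarantees for the most played arm. Jamieson et al. (2014) also return the most played arm, with an error probability independent of $K$. Li et al. (2025) analyze this output rule under a fixed budget through boundary-crossing times.

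In this article, we observe that the elimination step needs no probabilistic analysis: *an arm with the largest upper bound passes both elimination tests whenever that bound exceeds the baseline.* This lets us apply the single-sample-size device directly to the returned arm, and the theorem reduces to one chain of inequalities. The device and the pigeonhole argument for the most played arm belong to the works above. Our contribution is this reduction and the sharper bound that it gives for the algorithm of Komiyama et al.

## 2 The two-phase development strategy

A configuration $\boldsymbol{x}\in\mathcal{X}\subset\mathbb{R}^d$ has an unknown online success probability $y(\boldsymbol{x})\in[0,1]$. The baseline has a known success probability $y_0\in[0,1]$. The aim is to return a configuration $\boldsymbol{x}^{(T)}$ with $y(\boldsymbol{x}^{(T)})>y_0$.

### 2.1 Offline development phase

An offline metric $\tilde y$ and a threshold $\tau$ determine the satisfactory region $\mathcal{S}=\{\boldsymbol{x}:\tilde y(\boldsymbol{x})\ge\tau\}$. This phase supplies candidates $\boldsymbol{x}_1,\dots,\boldsymbol{x}_K\in\mathcal{S}$, called arms. We write $y_i=y(\boldsymbol{x}_i)$ for $i\in[K]=\{1,\dots,K\}$.

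### 2.2 Online development phase

Give each arm $i$ its own infinite sequence of independent $\mathrm{Bernoulli}(y_i)$ rewards, which successive draws of that arm reveal. Let $\hat y_{i,n}$ be the mean of the first $n$ entries, whether or not they are ever revealed, and put

$$c_n=\sqrt{\frac{\log(n^2/\eta)}{2n}}.$$

**Algorithm 1** Thresholded successive elimination (Komiyama et al., 2022, Algorithm 2)

> **Input:** $K$ arms, budget $T$, baseline $y_0$, and $\eta\in(0,1)$.
>
> Start with $\Psi=[K]$, and with $N_i=0$, $L_i=0$, $U_i=1$ for every arm. In each of $T$ rounds:
>
> 1. Draw an arm $i\in\Psi$ with the largest $U_i$, and increase $N_i$ by one.
> 2. Set $L_i=\hat y_{i,N_i}-c_{N_i}$ and $U_i=\hat y_{i,N_i}+c_{N_i}$.
> 3. Set $\Psi=\{k\in[K]: U_k\ge y_0\text{ and }U_k\ge\max_{l\in[K]}L_l\}$.
>
> **Output:** $\boldsymbol{x}^{(T)}=\boldsymbol{x}_j$, where $j$ maximizes $N_j$.

Ties are broken arbitrarily. A run that cannot continue because $\Psi$ is empty counts as a failure.

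## 3 Theoretical analysis of the strategy

We state the guarantees for the two phases in order, keeping the theorem numbers of Komiyama et al.

### 3.1 Theoretical analysis of the offline candidates

Let $\mathcal{S}$ be compact. The following assumptions are those of the original paper. Theorem 2 does not use them.

**Assumption 1.** (Lipschitz continuity) For some $L>0$, we have $|y(\boldsymbol{x})-y(\boldsymbol{x}')|\le L|\boldsymbol{x}-\boldsymbol{x}'|$ on $\mathcal{X}$.

**Assumption 2.** (An improving point) Some $\boldsymbol{x}^*\in\mathcal{S}$ has $D:=y(\boldsymbol{x}^*)-y_0>0$.

**Assumption 3.** (Covering with a positive volume ratio) For every $r>0$, a finite number $\xi(r)$ of closed balls of radius $r$ cover $\mathcal{S}$, such that the smallest ratio $C_{\mathrm{Cov}}(r)$ between the volumes of two cells is positive. Here a *cell* is the intersection of one of the balls with $\mathcal{S}$. In particular, every cell has positive volume.

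**Theorem 1.** (An improving candidate is sampled) Under Assumptions 1–3, there is a constant $C_{\mathrm{model}}>0$ with the following property. If $\delta\in(0,1)$, $K\ge C_{\mathrm{model}}\log(1/\delta)$, and $\boldsymbol{x}_1,\dots,\boldsymbol{x}_K$ are independent and uniform on $\mathcal{S}$, then

$$\mathbb{P}\Big[\max_i y_i>y_0\Big]\ge1-\delta.$$

The proof is in Appendix A. It is the original volume argument, shortened by using only one cell.

### 3.2 Theoretical analysis of the online algorithm

The arms are now fixed, and probabilities refer to the rewards.

**Theorem 2.** (An improving candidate is returned) Suppose that $\Delta=(\max_i y_i-y_0)/2>0$, and let $T\ge K$ satisfy

$$2\sqrt{\frac{\log((T/K)^2/\eta)}{2(T/K)}}\le\Delta.\tag{1}$$

Then Algorithm 1 satisfies

$$\mathbb{P}\big[y(\boldsymbol{x}^{(T)})>y_0\big]\;\ge\;1-\frac{\pi^2\eta}{6}-(K-1)\eta^2\;\ge\;1-\frac{K\pi^2\eta}{6}.\tag{2}$$

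The last expression in Eq. (2) is the original guarantee. The proof is in Appendix B.

**Remark 1.** (Steps that are no longer needed) Three components of the original proof disappear.

- *Validity of the lower bounds.* We use only the deterministic fact that $L_i\le U_i$. Each arm other than the best then needs one tail estimate at one sample size.
- *Survival of the best arm.* The best arm may leave $\Psi$. Its upper bound still shows that the largest upper bound is high.
- *Exclusion of poor arms from all later rounds.* We inspect one draw of the returned arm, so we need neither a division of the arms by gap nor monotonicity of $c_n$.

The original proof also applies a one-sided Hoeffding bound to a two-sided event. Counting both tails there gives $K\pi^2\eta/3$. Our events are one-sided, so the stated constant is justified.

**Remark 2.** (The condition $T\ge K$) The original statement leaves this condition implicit. Its proof compares $c_n$ with the radius at $T/K$ by citing monotonicity for arguments of at least 3. The condition cannot simply be dropped. Take $K=100$, $T=1$, $\eta=10^{-4}$ and $y_0=1/2$, with one arm of mean 1 and the rest of mean 0. The left side of Eq. (1) vanishes, and $1-K\pi^2\eta/6>0.98$. Yet the output does not depend on any reward, so for some position of the good arm it succeeds with probability at most $0.01$.

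**Remark 3.** (Other readings of the pseudocode) The time indices in the original paper can be read as delaying each update by one round. One might also make eliminations permanent, although the displayed rule recomputes $\Psi$ from all of $[K]$. Appendix C shows that the original guarantee holds in these cases too.

### 3.3 Implication for the choice of K

The original online guarantee is informative only when $K\eta<6/\pi^2$. Throughout that range, the failure probability in Eq. (2) is at most $(\pi^2/6+6/\pi^2)\eta<2.3\eta$. Within this range, therefore, the main cost of an additional candidate is the larger budget required by Eq. (1).

## 4 Conclusion

As long as the best arm's upper bound stays at or above its mean, every arm drawn by thresholded successive elimination has an upper bound at least as large as that mean. Applying this fact to one draw of the returned arm proves the main theorem of Komiyama et al. (2022), with a smaller failure probability. As in their work, the offline guarantee assumes independent uniform candidates. Extending it to candidates produced by Constraint Active Search would need a further argument.

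## A Proof of Theorem 1

*Proof of Theorem 1.* Fix $0<r<D/(2L)$ and take a cell containing $\boldsymbol{x}^*$. It has positive volume, and on it $y\ge y(\boldsymbol{x}^*)-2Lr>y_0$. Hence $p:=\mathbb{P}[y(\boldsymbol{x}_1)>y_0]>0$. With $C_{\mathrm{model}}=1/p$, the probability that no candidate improves on the baseline is $(1-p)^K\le e^{-pK}\le\delta$. □

## B Proof of Theorem 2

We use the inequality of Hoeffding (1963): if $\hat y$ is the average of $n$ independent $[0,1]$-valued variables with mean $\mu$, then for every $\varepsilon>0$, each of $\mathbb{P}[\hat y\ge\mu+\varepsilon]$ and $\mathbb{P}[\hat y\le\mu-\varepsilon]$ is at most $e^{-2n\varepsilon^2}$.

*Proof of Theorem 2.* Let arm 1 be a best arm and put $s=T/K$. Eq. (1) reads $2\log(s^2/\eta)\le s\Delta^2$. If $s=1$, then $\Delta\le1/2$ forces $\eta\ge e^{-1/8}>6/\pi^2$, and there is nothing to prove. Otherwise $m=\lceil s/2\rceil$ satisfies $s/2\le m<s$, so

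$$c_m^2\le\frac{\log(s^2/\eta)}{s}\le\Delta^2,\qquad e^{-2m\Delta^2}\le e^{-s\Delta^2}\le\frac{\eta^2}{s^4}.\tag{3}$$

By Hoeffding's inequality and Eq. (3), the statements

$$\hat y_{1,n}+c_n\ge y_1\quad\text{for all }n\ge1,\tag{4}$$

$$\hat y_{i,m}<y_i+\Delta\quad\text{for all }i\ne1\tag{5}$$

both hold except with probability at most $\sum_{n\ge1}\eta/n^2+(K-1)\eta^2=\pi^2\eta/6+(K-1)\eta^2$. Assume that they hold.

By Eq. (4) and the initial value $U_1=1$, we always have $\max_iU_i\ge y_1>y_0$. Also $\max_iU_i\ge\max_iL_i$. An arm with the largest upper bound is therefore always in $\Psi$. So all $T$ rounds take place, and each draws an arm whose upper bound is at least $y_1$.

The returned arm $j$ is drawn at least $s>m$ times. If $j=1$, we are done. Otherwise, its $(m+1)$-st draw gives

$$y_0+2\Delta=y_1\le\hat y_{j,m}+c_m<y_j+2\Delta\qquad\text{(by Eqs. (5) and (3))},$$

and hence $y_j>y_0$. □

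## C Other readings of the pseudocode

This appendix supports Remark 3 and is not needed for Algorithm 1.

**Delayed updates.** Suppose that the statistics computed in round $t$, including the final counts, use only rounds before $t$. A stored bound may then omit its arm's latest reward, but no earlier one. We show that Eq. (2) still holds.

We may assume $\eta<6/\pi^2<2/3$. Then Eq. (1) and $\Delta\le1/2$ give $s\ge8\log(3s^2/2)$. Substituting $s\ge1$ yields $s>3$, and substituting again yields $s>6$. The returned arm thus has at least $(T-1)/K\ge s-1>m+1$ draws. Its $(m+2)$-nd draw uses a bound computed from $m$ or $m+1$ rewards.

Both sample sizes lie in $[s/2,s]$, so Eq. (3) holds for both. Requiring Eq. (5) at both sizes costs probability at most $2(K-1)\eta^2/s^4\le(K-1)\eta^2$. The final chain of inequalities then applies to the $(m+2)$-nd draw.

**Permanent elimination.** Suppose that an arm that leaves $\Psi$ cannot return, with or without delayed updates. Replace Eq. (5) by the statement that $\hat y_{i,n}<y_i+c_n$ for all $i\ne1$ and $n\ge1$. This statement and Eq. (4) both hold except with probability at most $K\pi^2\eta/6$.

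When they hold, $U_1\ge y_1>y_0$, and $L_i\le y_i\le U_1$ for all $i\ne1$. Arm 1 therefore stays in $\Psi$, and every drawn arm has an upper bound of at least $y_1$. By Eq. (3), the new statement implies Eq. (5) at the sample sizes used above. The final chain of inequalities again gives $y_j>y_0$.
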